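\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pa}{\mathcal{I}}
\newcommand{\wpa}{\widehat{\mathcal{I}}}
\newcommand{\wf}{\widehat{f}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bl}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{The price of mode identification for Bayesian\\ and penalized likelihood histograms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Irregular histograms chosen by Bayesian model selection identify modes well in simulations, and it has been suggested that this need not cost any accuracy. We determine the asymptotic cost exactly. Consider a rule that selects a partition by penalized likelihood, or by posterior probability under Dirichlet weights of bounded total mass. The candidate partitions and the penalty or prior are arbitrary, but may not depend on the data. If the histogram has $O_P(n^\beta)$ modes, $0\le\beta<1/3$, at a fixed positive and continuously differentiable density $f_0$ on $[0,1]$, then its squared Hellinger loss is asymptotically at least
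\[
\frac1{48}\Big\{\Big(\frac13-\beta\Big)\frac{\log n}{n}\Big\}^{2/3}\int_0^1\Big(\frac{f_0'^{\,2}}{f_0}\Big)^{1/3}.
\]
The constant is sharp: explicit priors, which do not depend on $f_0$, come arbitrarily close to it at all such densities with finitely many modes. For the same densities, the exact random irregular histogram with its default prior on a regular grid finds the number of modes consistently, and its squared loss is asymptotically $48^{2/3}$ times the bound for $\beta=0$.
\end{abstract}

\section{Introduction}
A histogram is expected to do two things. It should be close to the underlying density, and its peaks should be those of the density. For bins of equal width these aims conflict. The width that minimizes a classical risk is of order $n^{-1/3}$, and it is too small for the local maxima of the histogram to be trusted \citep{scott1992}. The conflict also shows in the simulations of \citet{davies2009}, who score automatic procedures both by estimation error and by a peak identification loss.

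Irregular partitions appear to offer a way out, since they can use wide bins where the density is flat. \citet{rozenholc2010} select such partitions by penalized likelihood, and \citet{simensen2025} by posterior probability. The latter authors obtain a squared Hellinger risk of order $(\log n/n)^{2/3}$ for positive Lipschitz densities and a class of priors. On the strength of simulations, they argue that accuracy and automatic mode detection need not be traded against each other. They also suggest that a prior favoring nearly regular partitions might lower the error without harming mode detection. This raises a question about the whole approach: how accurate can such a histogram be, for the best possible prior or penalty, if it must not display false modes?

Earlier theory treats particular procedures. The taut string of \citet{davies2004} and the essential histogram of \citet{li2020} control features through a constraint on the fit to the empirical distribution. In regression, \citet{boysen2009} and \citet{li2019} give risk bounds with logarithmic factors for specific piecewise constant estimators. \citet{yang2005} shows that consistent model selection is incompatible with minimax rates, but this is a worst-case statement over parameters that change with $n$. We know of no earlier lower bound that relates error and modes for all penalties at a fixed density.

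We prove such a bound and show that it is sharp. It covers every penalty or prior on partitions that is fixed before the data are seen, under a mild bound on the Dirichlet weights. At each nonconstant, positive, continuously differentiable density, a rule that finds the right number of modes must exceed the usual squared error $n^{-2/3}$ by a factor of order $(\log n)^{2/3}$. A rule that avoids this factor has at least $n^{1/3-o(1)}$ modes in expectation. Between these extremes we find the exact trade-off curve, and we construct locally regular priors that approach it. We also locate the default rule of \citet{simensen2025} relative to the curve. On a regular grid, it has the best rate that is compatible with mode identification in this class, and a change of prior can divide its asymptotic squared loss by any factor below $48^{2/3}\approx13.2$.

Section~\ref{sec:rules} defines the rules under study, and Section~\ref{sec:prior} constructs the new priors. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}. The proofs are in the appendix.

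\section{Histogram selection rules}\label{sec:rules}
Let $\bx=(x_1,\ldots,x_n)$ be an i.i.d.\ sample from a density $f_0$ on $[0,1]$. For an interval $I$, write $N(I)$ for the number of observations in $I$ and $F_0(I)=\int_If_0$. For an interval partition $\pa=(I_1,\ldots,I_k)$, put $N_j=N(I_j)$. We call the common endpoints of adjacent bins \emph{cut points}. Let $\mathcal P_n$ be any finite, nonrandom family of partitions.

A \emph{penalized likelihood rule} maximizes over $\mathcal P_n$ the criterion
\begin{equation}\label{eq:ml}
S(\pa;\bx)=\sum_{j=1}^kN_j\log\frac{N_j}{n|I_j|}-\mathrm{pen}_n(\pa),
\end{equation}
where $\mathrm{pen}_n$ is any nonrandom real function on $\mathcal P_n$. A \emph{Bayes rule} has a prior $p_n$ on $\mathcal P_n$ and, for each $\pa$, a Dirichlet prior on the bin probabilities with nonrandom weights $a_j>0$ and total weight $a=\sum_ja_j$. It maximizes the posterior probability of $\pa$, or equivalently
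\begin{equation}\label{eq:bayes}
S(\pa;\bx)=\log\frac{p_n(\pa)\Gamma(a)}{\Gamma(a+n)}+\sum_{j=1}^k\Big\{\log\frac{\Gamma(a_j+N_j)}{\Gamma(a_j)}-N_j\log|I_j|\Big\}.
\end{equation}
We refer to both kinds as \emph{likelihood rules}. The histogram on $\pa$ is
\[
\wf_\pa(t)=\frac{a_j+N_j}{(a+n)|I_j|},\qquad t\in I_j,
\]
with $a_j=0$ in the case \eqref{eq:ml}. The selected partition is $\wpa$, with ties broken in any measurable way. Its histogram is $\wf$, its number of bins is $\widehat k$, and its total weight is $\widehat a$.

Accuracy is measured by $d_H^2(f_0,\wf)=\int(f_0^{1/2}-\wf^{\,1/2})^2$, and modes are counted as follows.

\begin{definition}
The \emph{number of modes} $M(g)$ of a function $g$ on $[0,1]$ is the supremum of all $r\ge1$ for which there are points $t_1<s_1<t_2<\cdots<s_{r-1}<t_r$ with $g(s_i)<\min\{g(t_i),g(t_{i+1})\}$ for all $i<r$.
\end{definition}

For a histogram this is the number of local maxima, including those at the boundary. When $M(f_0)$ is finite, the peak identification loss of \citet{davies2009} is at least $M(\wf)$ minus a constant. Throughout, we write
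\[
\ell=\Big(\frac{\log n}{n}\Big)^{1/3},\qquad \iota=\frac{f_0'^{\,2}}{f_0},\qquad J=\int\iota^{1/3},\qquad c_\beta=\frac{J}{48}\Big(\frac13-\beta\Big)^{2/3}.
\]
The integral is over the largest open subset of $(0,1)$ on which $f_0$ is positive and continuously differentiable. Functionals of this type are familiar from work on optimal variable bin widths \citep{kogure1987,kanazawa1992}.

\section{A locally regular prior}\label{sec:prior}
An informal calculation explains the construction. Take two adjacent bins whose common length $|I|$ satisfies $n\iota|I|^3=b\log n$. The standardized difference of their heights has a mean $T$ with $T^2/2\approx(b/4)\log n$, so it has the wrong sign with probability about $n^{-b/4}$. Suppose now that the prior rewards the deletion of a cut point, so that the cut survives only if the observed difference is nearly as large as $|T|$ in absolute value. A wrong sign then requires an error near $2|T|$, which has probability about $n^{-b}$. As there are about $n^{1/3}$ cut points, any $b>1/3-\beta$ should give fewer than $n^\beta$ false modes.

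Fix $\beta\in[0,1/3)$ and put $\kappa=1/3-\beta$. Choose $b\in(\kappa,1)$ and $\lambda\in(0,1)$, and define
\begin{equation}\label{eq:Psi}
\Psi(y,\rho)=y^{-1/3}\Big\{\frac b{12}+\frac y{24}+\frac{\rho(y-\kappa)}4\Big\},\qquad y>0.
\end{equation}
The function $\Psi(\cdot,0)$ decreases strictly on $(0,b]$ and increases strictly afterwards. We can therefore fix $\rho_0\in(0,1/3)$ with
\begin{equation}\label{eq:rho0}
(1-3\rho_0)\Psi(\kappa,0)>\Psi(b,0)=b^{2/3}/8 .
\end{equation}
For large $n$, divide $[0,1]$ into $\omega=\lceil\log\log n\rceil$ equal \emph{blocks}, and let $\nu=1/(\omega\ell)$. The \emph{base grid} divides each block into $\lfloor\nu\rfloor$ equal parts. A \emph{configuration} labels each block as fine or coarse, and places cut points as follows.
\begin{enumerate}
\item[$(i)$] A fine block is divided into $k\le\omega\nu$ equal cells, after which $D\le\rho_0k$ of its interior cut points are deleted. Its endpoints are retained. The block is charged $\lambda\nu+bk/12-\kappa D/4$, which is at least $\lambda\nu$.
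\item[$(ii)$] Any point of the base grid outside the closed fine blocks may be used as a further cut point. Such a point is called \emph{free} and is charged $1$.
\end{enumerate}
Let $\mathcal P_n$ consist of the resulting partitions, and let $Q(\pa)$ be the least total charge of a configuration that produces $\pa$. The \emph{locally regular prior} is
\begin{equation}\label{eq:prior}
p_n(\pa)\propto n^{-Q(\pa)}\prod_j(n/|I_j|)^{1/2},\qquad a_j=a|I_j|,
\end{equation}
where $a>0$ is fixed. The product cancels the leading penalty that is implicit in the Dirichlet marginal likelihood. Nothing in \eqref{eq:prior} depends on $f_0$.

\section{Asymptotic results}\label{sec:results}
All probabilities refer to sampling from a fixed density $f_0$.

\subsection{A lower bound for all priors and penalties}
\begin{theorem}\label{thm:lower}
Let $f_0$ be a density on $[0,1]$ and let $\beta\in[0,1/3)$. Suppose that a sequence of likelihood rules satisfies the following conditions under $f_0$:
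\begin{enumerate}
\item[$(i)$] The total Dirichlet weight of the selected partition is $\widehat a=O_P(n^{1/3})$.
\item[$(ii)$] The number of modes is $M(\wf)=O_P(n^\beta)$.
\end{enumerate}
Then, for every $c<c_\beta$,
\[
P\big\{d_H^2(f_0,\wf)\ge c\,(\log n/n)^{2/3}\big\}\to1 .
\]
The same holds along any subsequence of sample sizes.
\end{theorem}

The proof is in Section~\ref{app:lower}. Condition $(i)$ always holds for penalized likelihood rules. It also holds for weights $a_j=a\int_{I_j}g_0$, with $a$ fixed and $g_0$ a reference density. Some such condition is necessary, since very large weights could dictate the heights. The penalty need not be additive, and it may be tailored to $f_0$.

The idea is to move a few observations a short distance downhill, at a random location. If the selected bins are too narrow, the move raises the criterion of the selected partition. By convexity, it cannot raise the criterion of any partition whose new histogram is locally monotone in the right direction. The new selection must therefore have a false jump. Yet the move is too small to be reliably detected, so false jumps must be common in the original sample as well. Hiding a perturbation at a random location is a standard device in testing \citep{dumbgen2001,dumbgen2008}. Here we combine it with the convexity of the selection criterion.

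\begin{corollary}\label{cor}
Suppose that $J>0$ and that a sequence of likelihood rules satisfies condition $(i)$.
\begin{enumerate}
\item[$(a)$] If $M(f_0)<\infty$ and $P\{M(\wf)=M(f_0)\}\to1$, then $\liminf\ell^{-2}\,\E\, d_H^2(f_0,\wf)\ge3^{-2/3}J/48$.
\item[$(b)$] If $d_H^2(f_0,\wf)=o_P(\ell^2)$, then $\E\, M(\wf)\ge n^{1/3-o(1)}$.
\end{enumerate}
\end{corollary}

Part $(a)$ is the case $\beta=0$. If $(b)$ failed, then $\E M(\wf)\le n^\beta$ along a subsequence for some $\beta\in[0,1/3)$, in contradiction with the theorem. In particular, a rule as in the corollary with risk $O(n^{-2/3})$ has a peak identification risk that grows polynomially, whenever $M(f_0)$ is finite.

\begin{remark}
The restriction to likelihood rules is essential. For a bounded decreasing density on $[0,1]$, the Grenander estimator is a histogram with one mode and squared Hellinger loss $O_P(n^{-2/3})$; see \citet{vandegeer2000}. It uses a constraint on the heights. Theorem~\ref{thm:lower} shows that no preference among partitions can replace such a constraint.
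\end{remark}

\subsection{Sharpness}
\begin{theorem}\label{thm:upper}
Let $f_0$ be positive and continuously differentiable on $[0,1]$, with $M(f_0)<\infty$. With probability tending to one, the Bayes rule with prior \eqref{eq:prior} satisfies
\[
M(f_0)\le M(\wf)<M(f_0)+n^\beta
\quad\text{and}\quad
d_H^2(f_0,\wf)\le\Big\{\frac{b^{2/3}J}{48}+\lambda+o(1)\Big\}\Big(\frac{\log n}n\Big)^{2/3}.
\]
\end{theorem}

The proof is in Section~\ref{app:upper}. For $\beta=0$ the first statement says that $M(\wf)=M(f_0)$. Since $b$ may be arbitrarily close to $1/3-\beta$ and $\lambda$ arbitrarily small, the constant $c_\beta$ in Theorem~\ref{thm:lower} cannot be increased for any $\beta$ or any of these densities. Flat stretches and degenerate critical points are allowed.

\subsection{The default random irregular histogram}
Consider the regular grid with $k_n=\lceil4n/\log^2n\rceil$ cells. Let $k$ be uniform on $\{1,\ldots,k_n\}$, let the partition be uniform among those on the grid with $k$ bins, and let $a_j=a|I_j|$ with $a>0$ fixed. This is the default prior of \citet{simensen2025}, on the grid used in their simulation study.

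\begin{theorem}\label{thm:default}
Let $f_0$ be as in Theorem~\ref{thm:upper}. The exact maximizer of the posterior probability under the default prior satisfies $P\{M(\wf)=M(f_0)\}\to1$. Moreover, in probability,
\[
\ell\,\widehat k\to16^{-1/3}J,\qquad \ell^{-2}d_H^2(f_0,\wf)\to\frac{16^{2/3}J}{48}=48^{2/3}c_0 .
\]
\end{theorem}

The proof is in Section~\ref{app:default}. The uniform prior on $k$ is not covered by the rate theorem of \citet{simensen2025}. Related asymptotics for the number of bins of regular histograms are due to \citet{hall1988} and \citet{yu1992}.

\begin{remark}
The standard normal density is outside the hypotheses of Theorem~\ref{thm:default}, but it allows an informal check. Here $J\approx3.70$, and the formula gives $d_H\approx0.133$, $0.084$ and $0.052$ for $n=1000$, $5000$ and $25000$. The simulated risks of \citet{simensen2025} are $0.140$, $0.089$ and $0.055$.
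\end{remark}

\section{Discussion}\label{sec:discussion}
Within the class studied here, the choice of prior can reduce the price of mode identification by a large constant factor, but cannot remove its logarithmic order. The results are asymptotic, and the priors of Section~\ref{sec:prior} are designed to prove sharpness rather than for routine use. Bins that balance bias and variance have $n\iota|I|^3\approx6$. The corresponding value is $(\log n)/3$ on the trade-off curve at $\beta=0$, and $16\log n$ for the default rule. The first two values cross only at $\log n=18$. This suggests that there is considerable room for better priors at ordinary sample sizes.

Our lower bound does not cover data-dependent grids or penalties, cross-validation, or greedy approximations to the maximizer. It would be interesting to know which of these obey the same law. The convexity argument is not specific to densities, and we expect analogous results for regressograms and piecewise constant hazard rates.

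\appendix
\section{Proofs}
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $f_0$ and on fixed parameters, but not on $n$. Put $R(I)=N(I)-nF_0(I)$ and $\xi_W=\sup_{I\subseteq W}|R(I)|$, where the supremum is over intervals. We start with three standard facts.

\begin{lemma}\label{lem:dev}
$(a)$ For a suitable $C$, the event $\mathcal E_n$ that $|R(I)|\le C\{(nF_0(I)\log n)^{1/2}+\log n\}$ for all intervals $I$ has probability tending to one.

$(b)$ If $W$ is an interval with $F_0(W)\le1/2$, then $\E\xi_W^2\le CnF_0(W)$.

$(c)$ For fixed $z$ and $p>0$, we have $\E\sup_I\{R(I)/(nF_0(I))\}^2\le C/(np)$, where $I$ ranges over intervals with an endpoint at $z$ and $F_0(I)\ge p$.
\end{lemma}
\begin{proof}
By the probability transform we may take $f_0$ uniform. For $(a)$, apply Bernstein's inequality to the intervals with endpoints in $\{i/n\}$, and place any other interval between two of these. Parts $(b)$ and $(c)$ follow from Doob's $\mathbb L_2$ inequality, since $R([z,z+t])/(1-t)$ is a martingale in $t$ and $R([z,z+t])/t$ is a reverse martingale. Intervals to the left of $z$ are treated by symmetry.
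\end{proof}

\subsection{The lower bound}\label{app:lower}
The next lemma says that the logarithm of the histogram is a subgradient of the criterion, viewed as a function of the counts. The penalty or prior cancels from it.

\begin{lemma}\label{lem:convex}
Let $\bx'$ be another sample of size $n$.

$(a)$ Fix $\pa$, let $D_j$ be the change in the count of bin $j$ from $\bx$ to $\bx'$, and compute $\wf_\pa$ from $\bx$. If $\wf_\pa(x_i')>0$ for all $i$, then
\begin{equation}\label{eq:convex}
S(\pa;\bx')-S(\pa;\bx)=\sum_{i=1}^n\log\frac{\wf_\pa(x_i')}{\wf_\pa(x_i)}+\sum_jq_j ,
\end{equation}
where $q_j=0$ if $D_j=0$, and
\[
q_j\ge\frac{D_j^2}{2(a_j+N_j)}\quad\text{if }D_j<0,\qquad
q_j\ge\frac{D_j(D_j-1)}{2(a_j+N_j+D_j)}\quad\text{if }D_j>0 .
\]

$(b)$ Suppose that $\bx'$ arises from $\bx$ by moving some observations to the left within an interval $W$. Let $\wpa$ be selected from $\bx$. If $S(\wpa;\bx')>S(\wpa;\bx)$, then the histogram selected from $\bx'$ is not nondecreasing on $W$.
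\end{lemma}
\begin{proof}
Since $\sum_jD_j=0$, the first sum in \eqref{eq:convex} equals $\sum_jD_j\log\{(a_j+N_j)/|I_j|\}$. For \eqref{eq:ml}, the identity holds with $q_j=\int_0^{D_j}\log(1+t/N_j)\,\dd t$. For \eqref{eq:bayes}, it holds with
\[
q_j=\sum_{i=0}^{D_j-1}\log\Big(1+\frac i{a_j+N_j}\Big)\quad(D_j>0),\qquad
q_j=-\sum_{i=1}^{|D_j|}\log\Big(1-\frac i{a_j+N_j}\Big)\quad(D_j<0).
\]
The bounds follow from $\log(1+t)\ge t/(1+t)$ and $-\log(1-t)\ge t$.

For $(b)$, let $\mathcal J$ and $g$ be the partition and histogram selected from $\bx'$. If $g$ were nondecreasing on $W$, then $g(x_i)\ge g(x_i')>0$ for all $i$. Part $(a)$, with the two samples interchanged, would give the first inequality in
\[
S(\mathcal J;\bx)\ge S(\mathcal J;\bx')\ge S(\wpa;\bx')>S(\wpa;\bx).
\]
This contradicts the definition of $\wpa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\kappa=1/3-\beta$ and fix $0<h_0<h<\kappa^{1/3}$. Let $U$ be a compact interval in the domain of the integral $J$ on which $f_0'\ne0$. It suffices to prove
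\begin{equation}\label{eq:local}
\int_U\big(\wf^{\,1/2}-f_0^{1/2}\big)^2\ge\{1-o_P(1)\}\frac{h_0^2\ell^2}{48}\int_U\iota^{1/3},
\end{equation}
since we may then sum over finitely many disjoint intervals $U$ and let $h_0\uparrow\kappa^{1/3}$. By reflection we assume $f_0'>0$ on $U$. Choose $L>4$ large, and then $\delta\in(0,1)$ small, so that
\begin{equation}\label{eq:constants}
h^2\{L-4-3h-(L/h+2)\delta\}>Lh_0^2,\qquad h(h+\delta)^2<\kappa,\qquad 3L(\kappa\delta/2)^{1/2}<\kappa/8 .
\end{equation}

Starting at the left end of $U$, place \emph{windows} $W=[w,w+L\ell_w)$ end to end for as long as they fit, where $\ell_w=\ell\,\iota(w)^{-1/3}$. Their number is $m\sim(L\ell)^{-1}\int_U\iota^{1/3}$. Within a window we use the local coordinate $t\in[0,L]$ for the point $w+t\ell_w$. The natural units for counts and for relative heights are $u_w=nf_0'(w)\ell_w^2$ and $e_w=\ell_wf_0'(w)/f_0(w)$. They satisfy
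\begin{equation}\label{eq:units}
u_we_w=\frac{u_w^2}{nf_0(w)\ell_w}=nf_0(w)\ell_we_w^2=\log n .
\end{equation}
All $o(1)$ terms below are uniform over windows. Call $W$ \emph{good} if
\begin{enumerate}
\item[(G1)] $\wf$ is nondecreasing on $W$;
\item[(G2)] $\xi_W+\widehat a\le u_w(\log n)^{-1/4}$;
\item[(G3)] $\int_W(\wf^{\,1/2}-f_0^{1/2})^2<Lh_0^2\log n/(48n)$.
\end{enumerate}
We show that (G1) and (G2) fail in only $o_P(m)$ windows, and that only $o_P(m)$ windows are good. Then (G3) fails in all but $o_P(m)$ windows, which gives \eqref{eq:local}.

\medskip\noindent\emph{Step 1: conditions (G1) and (G2).}
Lemma~\ref{lem:dev}$(b)$ gives $\E\xi_W^2\le Cu_w^2/\log n$. Since $u_w$ is of order $n^{1/3}(\log n)^{2/3}$, Markov's inequality and condition $(i)$ show that (G2) fails in $o_P(m)$ windows.

Let $Y$ be the number of windows in which (G1) fails. Work on $\mathcal E_n\cap\{\widehat a\le n\ell^2\}$, an event whose probability tends to one. If an interval $I\subseteq U$ is a union of bins and $|I|\ge\ell$, then the averages of $\wf$ and $f_0$ over $I$ differ by at most $C\ell$. As $f_0'$ is bounded away from zero on $U$, there is a constant $C_1$ with the following property. If $z_1<z_2<z_3$ are cut points in $U$ with both spacings at least $C_1\ell$, then $\wf$ has a larger average over $(z_2,z_3)$ than over $(z_1,z_2)$.

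The downward jumps of $\wf$ lie in at most $M(\wf)$ intervals on which $\wf$ is nonincreasing. In each such interval, every downward jump in $U$ must be within $C_1\ell$ of the first or the last of these jumps. Hence $Y\le CM(\wf)$ on our event, and
\begin{equation}\label{eq:Y}
Y=O_P(n^\beta)=o_P(m).
\end{equation}

\medskip\noindent\emph{Step 2: a good window admits a profitable move.}
A \emph{template} is a triple $(A,B,d)$, where $d>0$ and $A,B$ are disjoint subintervals of $[0,L]$, with $A$ to the left of $B$. Its \emph{cost} is $(d^2/2)(1/|A|+1/|B|)$. It \emph{fits} $W$ if $S(\wpa;\cdot)$ strictly increases whenever $D$ observations are moved from $B$ into $A$, in the local coordinates of $W$, with
\begin{equation}\label{eq:D}
|D/(du_w)-1|\le1/\log n .
\end{equation}
We claim that there is a finite set of templates of cost less than $\kappa$, independent of $n$, such that for large $n$ every good window is fitted by one of them.

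Let $W$ be good, and define $\phi$ by $\wf^{\,1/2}(w+t\ell_w)=f_0^{1/2}(w)\{1+e_w\phi(t)/2\}$. The same transformation takes $f_0$ to $t+o(1)$. Thus (G3) and \eqref{eq:units} give
\begin{equation}\label{eq:phi}
\int_0^L\{\phi(t)-t\}^2\,\dd t\le Lh_0^2/12+o(1).
\end{equation}
Since $\phi$ is nondecreasing, we have $-L\le\phi\le2L$ on $[1,L-1]$. Otherwise the integral over $[0,1]$ or $[L-1,L]$ would exceed $L^2$. Hence, on $[1,L-1]$, the histogram is positive and $\log\wf=\log f_0(w)+e_w\{\phi+o(1)\}$. There are two cases.

Suppose first that two cut points $s<s'$ in $[2,L-2]$ satisfy $\delta\le s'-s\le2\delta$. They need not be adjacent. Take $A=[1,2)$ and $d=(\kappa\delta/2)^{1/2}$. Let $B\subset(s,s')$ have length $\delta/2$ and endpoints in $(\delta/4)\mathbb Z$. There are finitely many such templates, each of cost $\kappa(2+\delta)/4<\kappa$. The first sum in \eqref{eq:convex} is at least $-\{3Ld+o(1)\}\log n$. The bins in $(s,s')$ only lose observations, and by (G2) their values $a_j+N_j$ add up to at most $\{2\delta+o(1)\}nf_0(w)\ell_w$. By the Cauchy--Schwarz inequality and \eqref{eq:units}, their terms $q_j$ add up to at least
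\[
\{d^2/(4\delta)-o(1)\}\log n=\{\kappa/8-o(1)\}\log n .
\]
The template fits, by the last inequality in \eqref{eq:constants}.

In the remaining case, the cut points in $[2,L-2]$, if any, form clusters of diameter less than $\delta$, separated by gaps longer than $2\delta$. Each gap is a bin. Suppose that any two consecutive gaps have total length at least $2h$. Then there are at most $L/h+2$ clusters. Group the gaps into consecutive pairs. Apart from the clusters, this leaves at most three pieces of $[2,L-2]$, namely one gap and the two ends, and $\phi$ is constant on each. A piece of length $g$ on which $\phi$ is constant contributes at least $g^3/12$ to \eqref{eq:phi}. For a pair of gaps we have $g_1^3+g_2^3\ge(g_1+g_2)^3/4\ge h^2(g_1+g_2)$, and for a remaining piece we have $g^3\ge h^2(g-h)$. The integral in \eqref{eq:phi} is therefore at least $h^2\{L-4-3h-(L/h+2)\delta\}/12$. For large $n$ this contradicts \eqref{eq:constants}.

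So there are consecutive gaps of lengths $g_1,g_2>2\delta$ with $g_1+g_2<2h$. The distance $\Delta$ between their midpoints is less than $h+\delta$, and $\mu=g_1g_2/(g_1+g_2)<h/2$. By (G2), the value of $\phi$ on each of the two gaps equals its midpoint up to $o(1)$. For a small $\eta>0$, let $A$ and $B$ be the largest closed intervals with endpoints in $\eta\mathbb Z$ in the interiors of the two gaps. Choose $d\in\eta\mathbb Z$ with $\eta\le d-2\Delta\mu\le2\eta$. As $\eta\to0$, the cost tends to $2\Delta^2\mu\le h(h+\delta)^2$, uniformly over the possible gaps. By \eqref{eq:constants} we can fix $\eta$ so that the cost is always less than $\kappa$. Only finitely many templates then occur. By \eqref{eq:convex} and \eqref{eq:units}, the move raises the criterion by at least
\[
\{-d\Delta+d^2/(2\mu)-o(1)\}\log n\ge\{\eta^2/h-o(1)\}\log n .
\]
This proves the claim.

\medskip\noindent\emph{Step 3: each template fits few windows.}
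Fix a template of cost $\tau<\kappa$. Choose $\tau'\in(\tau,\kappa)$ and $\beta'>\beta$ with $\tau'+\beta'<1/3$. For a given window, now regard $A$ and $B$ as subsets of $W$. Move each observation in $B$ independently, with probability $du_w/(nF_0(B))=O(\ell)$, to a new point drawn from $f_0$ conditioned on $A$. The number moved is binomial with mean $du_w$, so \eqref{eq:D} holds with probability $1-o(1)$. The new sample is i.i.d.\ with density $f_0(1+g_W)$, where
\[
g_W=\frac{du_w}{n}\Big\{\frac{\ind_A}{F_0(A)}-\frac{\ind_B}{F_0(B)}\Big\},\qquad
\|g_W\|_\infty=O(\ell),\qquad n\int g_W^2f_0=\{2\tau+o(1)\}\log n .
\]
Let $P_W$ be its law, and let $G_W$ be the set of samples for which (G1) fails in $W$. Lemma~\ref{lem:convex}$(b)$ gives
\begin{equation}\label{eq:fit}
P(\text{the template fits }W)\le P_W(G_W)+o(1).
\end{equation}

Put $\Lambda_W=\prod_i\{1+g_W(x_i)\}$. Under $P_W$, the variable $\log\Lambda_W$ has mean $\{\tau+o(1)\}\log n$ and variance $O(\log n)$. Hence $P_W(\Lambda_W>n^{\tau'})=o(1)$. Let $\Lambda_W^*=\Lambda_W\ind\{\Lambda_W\le n^{\tau'}\}$. The functions $g_W$ have mean zero and disjoint supports, so $\E\Lambda_W\Lambda_{W'}=1$ for $W\ne W'$. It follows that, for large $n$,
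\[
\E\Big(\frac1m\sum_W\Lambda_W^*\Big)^2\le1+\frac{n^{\tau'}}m\le2 .
\]
Splitting according to whether $Y\le n^{\beta'}$, and using the Cauchy--Schwarz inequality and \eqref{eq:Y}, we get
\[
\frac1m\sum_WP_W(G_W)\le o(1)+\E\Big(\frac1m\sum_W\Lambda_W^*\ind_{G_W}\Big)
\le o(1)+\frac{n^{\tau'+\beta'}}m+\{2P(Y>n^{\beta'})\}^{1/2}\to0 .
\]
By \eqref{eq:fit}, the template fits only $o_P(m)$ windows. Step 2 now shows that only $o_P(m)$ windows are good. Every step applies equally along a subsequence.
\end{proof}

\subsection{Tools for the upper bounds}
From now on, $f_0$ is positive and continuously differentiable on $[0,1]$, and $a_j=a|I_j|$. We keep the notation $\omega=\lceil\log\log n\rceil$. For both priors and large $n$, all bins have length at least $w_n=\log^2n/(5n)$, and their endpoints belong to a nonrandom set of at most $n$ points. We call an interval with these two properties a \emph{candidate}.

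Write $\bar f(I)=F_0(I)/|I|$ and $\tilde f(I)=N(I)/(n|I|)$. On $\mathcal E_n$, we have $\tilde f(I)/\bar f(I)\to1$ uniformly over $|I|\ge w_n$. The height of the histogram on a bin $I$ is $\{a+n\tilde f(I)\}/(a+n)$. This is an increasing function of $\tilde f(I)$, and on $\mathcal E_n$ it differs from $\tilde f(I)$ by $O(1/n)$. On the same event, Stirling's formula gives
\[
\log\frac{\Gamma(a_j+N_j)}{\Gamma(a_j)}-N_j\log|I_j|
=N_j\log\tilde f(I_j)-\tfrac12\log\frac n{|I_j|}+r(I_j)+N_j(\log n-1)+a_j\log n ,
\]
where $|r(I)|\le C$ and $r(I)$ depends only on $I$ and the data. The last two terms sum to a constant. Thus, up to a term that does not depend on $\pa$,
\begin{equation}\label{eq:stirling}
S(\pa;\bx)=\mathcal L(\pa)+\sum_jr(I_j)-\tfrac12\sum_j\log\frac n{|I_j|}+\log p_n(\pa),
\end{equation}
where $\mathcal L(\pa)=\sum_jN_j\log\tilde f(I_j)-\sum_i\log f_0(x_i)$.

Define
\[
K(I)=\int_If_0\log\frac{f_0}{\bar f(I)},\quad
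V(I)=N(I)\log\frac{\tilde f(I)}{\bar f(I)}-R(I),\quad
X(I)=\sum_{x_i\in I}\log\frac{f_0(x_i)}{\bar f(I)}-nK(I).
\]
Then $K,V\ge0$, and
\begin{equation}\label{eq:decomp}
N(I)\log\tilde f(I)-\sum_{x_i\in I}\log f_0(x_i)=R(I)-nK(I)+V(I)-X(I).
\end{equation}
For a family $\mathcal J$ of intervals, put $K(\mathcal J)=\sum_{I\in\mathcal J}K(I)$. Taylor expansion and elementary calculus give
\begin{equation}\label{eq:calculus}
K(I)=\{\iota(t)+o(1)\}\frac{|I|^3}{24},\qquad
\inf_{g>0}\Big(\frac\gamma g+\frac{\iota g^2}{24}\Big)=\frac{(12\gamma)^{2/3}\iota^{1/3}}8\quad(\gamma>0).
\end{equation}
The first formula holds uniformly over $t\in I$ as $|I|\to0$. For $\iota>0$, the infimum is attained at $\iota g^3=12\gamma$.

\begin{lemma}\label{lem:expand}
The following statements hold on events whose probability tends to one.

$(a)$ Let $\mathcal J$ be any family of disjoint candidates, and let $k'$ be the number of its members with length outside $[\ell/\omega^3,\omega\ell]$. Then
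\[
\sum_{I\in\mathcal J}\{V(I)+|X(I)|\}\le\frac{(\log n)^{2/3}}{\ell}+Ck'\log n+C\{k'nK(\mathcal J)\log n\}^{1/2}.
\]

$(b)$ For any sequence of partitions $\pa$ into candidates with $k'=o(1/\ell)$,
\[
\mathcal L(\pa)=-\{1+o(1)\}nK(\pa)+o(n\ell^2).
\]
If also $K(\pa)=O(\ell^2)$, then $d_H^2(f_0,\wf_\pa)=K(\pa)/2+o(\ell^2)$.
\end{lemma}
\begin{proof}
We use the inequalities $(y^{1/2}-1)^2\le y\log y-y+1\le(y-1)^2$. The second gives $V(I)\le R(I)^2/(nF_0(I))$, which is at most $C\log n$ on $\mathcal E_n$. The variable $X(I)$ is a sum of independent, centered, bounded terms, with total variance at most $n\int_If_0\log^2\{f_0/\bar f(I)\}\le CnK(I)$. Bernstein's inequality and a union bound therefore give $|X(I)|\le C\{nK(I)\log n\}^{1/2}+C\log n$ for all candidates, with probability tending to one. By the Cauchy--Schwarz inequality, the $k'$ exceptional members contribute at most the last two terms in $(a)$.

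For the other members, choose $O(1/\ell)$ fixed intervals $W$ of length at most $2\omega\ell$ such that every interval of length at most $\omega\ell$ lies in one of them. Each $W$ contains at most $2\omega^4$ of these members. For each such member, $V(I)\le C\omega^3\xi_W^2/(n\ell)$, and integration by parts gives $|X(I)|\le C\omega\ell\xi_W$. The resulting bound on their total does not depend on $\mathcal J$. By Lemma~\ref{lem:dev}$(b)$, its expectation is $O(\omega^8(\log n)^{1/2}/\ell)$. Markov's inequality proves $(a)$.

Since $n\ell^2=\log n/\ell$ and $\sum_jR(I_j)=0$, the first part of $(b)$ follows from $(a)$ and \eqref{eq:decomp}. If $K(\pa)=O(\ell^2)$, then the oscillation of the Lipschitz function $f_0$ over each bin tends to zero uniformly. Hence $\int_I\{f_0^{1/2}-\bar f(I)^{1/2}\}^2=\{1/2+o(1)\}K(I)$ uniformly over bins. Moreover,
\[
\sum_j|I_j|\{\tilde f(I_j)^{1/2}-\bar f(I_j)^{1/2}\}^2\le\frac1n\sum_jV(I_j)=o(\ell^2).
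\]
The triangle inequality completes the proof.
\end{proof}

We next study single jumps. For adjacent intervals $A$ and $B$ of length at least $w_n$, put
\[
\mu=\frac{|A||B|}{|A|+|B|},\quad \sigma^2=\frac{\bar f(A)}{n|A|}+\frac{\bar f(B)}{n|B|},\quad
T=\frac{\bar f(B)-\bar f(A)}\sigma,\quad \widehat T=\frac{\tilde f(B)-\tilde f(A)}\sigma,
\]
and $Z=\widehat T-T$. Note that $\sigma^2$ is of order $1/(n\mu)$. The loss in log-likelihood from merging the two intervals is
\[
G=N(A)\log\tilde f(A)+N(B)\log\tilde f(B)-N(A\cup B)\log\tilde f(A\cup B).
\]
Part $(a)$ below is a crude version of the multiscale bounds of \citet{dumbgen2001}.

\begin{lemma}\label{lem:scan}
$(a)$ With probability tending to one, all pairs satisfy $Z^2/2\le\log(1/\mu)+\frac14\log n$, and hence $|Z|\le2(\log n)^{1/2}$.

$(b)$ Fix $0<\tau<\tau'$ and $0<c<C$. Consider the pairs with both lengths in $[c\ell,C\ell]$ and $Z^2/2\ge\tau'\log n$. Their common endpoints can be covered by $o_P(n^{1/3-\tau})$ intervals of length $\ell$.

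$(c)$ On $\mathcal E_n$, we have $G=\{1+o(1)\}\widehat T^2/2$ uniformly over pairs with $|T|\le2(\log n)^{1/2}$.

$(d)$ For some $c>0$, with probability tending to one, every pair with $G\ge\log(1/\mu)+\frac12\log n$ satisfies $T\widehat T>0$ and $|T|\ge c(\log n)^{1/2}$.
\end{lemma}
\begin{proof}
For a fixed pair with lengths at least $w_n/2$, the variable $Z=\{R(B)/|B|-R(A)/|A|\}/(n\sigma)$ is a sum of independent centered terms. They are bounded by $C/\log n$, and their total variance is at most one. By Bernstein's inequality,
\begin{equation}\label{eq:tail}
P(|Z|\ge z)\le n^{o(1)}e^{-z^2/2}\qquad\text{for }0\le z\le C(\log n)^{1/2}.
\end{equation}
Fix a small $\eta>0$. Suppose that $2^{-i}\le|A|<2^{1-i}$ and $2^{-j}\le|B|<2^{1-j}$. Round the outer endpoints of $A$ and $B$ down to multiples of $\eta2^{-i}$ and $\eta2^{-j}$ respectively, and the common endpoint down to a multiple of $\eta2^{-\max(i,j)}$. The lengths and $\sigma$ change by factors $1+O(\eta)$. On $\mathcal E_n$, the value $R(A)$ changes by at most $C\{(\eta n|A|\log n)^{1/2}+\log n\}$, and similarly for $B$. So $Z$ changes by at most $C(\eta\log n)^{1/2}+C$, with $C$ independent of $\eta$.

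There are $O(\log^2n)$ choices of $(i,j)$, and $O(\eta^{-3}/\mu)$ rounded pairs for each. For small $\eta$, a union bound based on \eqref{eq:tail} proves $(a)$. For $(b)$, choose $\eta$ so that the rounded pairs satisfy $Z^2/2\ge\tau''\log n$ for some $\tau''>\tau$. The expected number of such rounded pairs is at most $n^{1/3-\tau''+o(1)}$, and Markov's inequality applies.

In $(c)$, we have $\sigma\le C/\log n$. Thus the ratios between $\bar f(A)$, $\bar f(B)$, $\tilde f(A)$ and $\tilde f(B)$ all tend to one. Taylor expansion gives $G=\{1+o(1)\}n\mu\{\tilde f(B)-\tilde f(A)\}^2/\{2\bar f(A)\}$, as required. Part $(d)$ follows from $(a)$ if $|T|>2(\log n)^{1/2}$. Otherwise $(a)$, $(c)$ and $\log(1/\mu)\le\log n$ give $|\widehat T|\ge|Z|+c(\log n)^{1/2}$, which implies both conclusions.
\end{proof}

Call a cut point of $\wpa$ \emph{correct} if $T\widehat T>0$ for the two bins that it separates. We shall verify correctness by comparing $\wpa$ with the partition that omits the cut point. Such local comparisons are common in change-point analysis; see \citet{verzelen2023}.

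\begin{lemma}\label{lem:modes}
The difference $M(\wf)-M(f_0)$ is at most the number of incorrect cut points. If $M(f_0)<\infty$ and $d_H(f_0,\wf)\to0$ in probability, then $P\{M(\wf)\ge M(f_0)\}\to1$.
\end{lemma}
\begin{proof}
The $M(\wf)-1$ troughs of $\wf$ give disjoint, successive pairs of a downward and an upward jump. Each pair of correct jumps is shared by the sequence $\bar f(I_1),\ldots,\bar f(I_k)$. By the mean value theorem, this is a sequence of values of $f_0$ at increasing points. So there are at most $M(f_0)-1$ such pairs, and every other pair contains an incorrect cut point.

For the second claim, take points $t_i,s_i$ that realize $M(f_0)$, and small disjoint intervals around them. The averages of $f_0$ over these intervals obey the same strict inequalities. With probability tending to one, so do the averages of $\wf$. Now choose a point near each $t_i$ where $\wf$ is at least its average, and a point near each $s_i$ where it is at most its average.
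\end{proof}

\subsection{Sharpness}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We work on $\mathcal E_n$ and the events of Lemmas~\ref{lem:expand} and~\ref{lem:scan}. By \eqref{eq:prior} and \eqref{eq:stirling}, a cheapest configuration for $\wpa$ maximizes
\[
\mathcal L+\sum_jr(I_j)-(\text{total charge})\log n
\]
over all configurations.

\medskip\noindent\emph{Step 1: reduction to single blocks.}
Let $\pa^+$ be obtained from $\wpa$ by adding any missing block boundaries as free cut points. This does not lower $\mathcal L$, adds at most $\omega$ to the charge, and changes $\sum r$ by $O(\omega)$. By optimality,
\begin{equation}\label{eq:refine}
0\le\mathcal L(\pa^+)-\mathcal L(\wpa)\le C\omega\log n .
\end{equation}
For configurations that contain all block boundaries, the criterion is a sum over blocks, apart from boundary charges totaling at most $\omega$. Thus $\pa^+$ is optimal in each block to within $O(\omega\log n)$.

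For a configuration of a block $\Bl$, define
\[
\mathcal C_\Bl=\nu^{-1}\Big\{\ell^{-3}\sum_{I\subseteq\Bl}K(I)+\text{charge of }\Bl\Big\},
\]
where the sum is over bins, and the charge of a coarse block is its number of interior cut points. A block has at most $\omega\nu$ bins, all of length at least $\ell/\omega$, and at most $\nu/\omega$ of them are longer than $\omega\ell$. By \eqref{eq:decomp} and Lemma~\ref{lem:expand}$(a)$, its contribution to the criterion is
\[
R(\Bl)-\nu\log n\,[\{1+o(1)\}\mathcal C_\Bl+o(1)],
\]
uniformly over blocks and configurations.

Let $\iota_\Bl$ be the value of $\iota$ at the midpoint of $\Bl$. For any fixed $\zeta>0$, a fine block with $D=0$ and $k=\lceil\nu\{(\iota_\Bl+\zeta)/b\}^{1/3}\rceil$ has $\mathcal C_\Bl\le\lambda+b^{2/3}(\iota_\Bl+\zeta)^{1/3}/8+o(1)$, by \eqref{eq:calculus}. Consequently the selected configuration minimizes $\mathcal C_\Bl$ to within $o(1)$, and it satisfies
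\begin{equation}\label{eq:blockbound}
\mathcal C_\Bl\le\lambda+b^{2/3}\iota_\Bl^{1/3}/8+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the loss.}
If $\Bl$ is coarse, then \eqref{eq:calculus} gives $\mathcal C_\Bl\ge12^{2/3}\iota_\Bl^{1/3}/8-o(1)$. Since $12^{2/3}>5$ and $b<1$, \eqref{eq:blockbound} implies $\iota_\Bl^{1/3}\le2\lambda+o(1)$, and hence $\mathcal C_\Bl\le2\lambda$ for large $n$. Such a block contributes at most $2\lambda|\Bl|\ell^2$ to $K(\pa^+)$.

If $\Bl$ is fine, then $\mathcal C_\Bl\ge\lambda$. Put $g=\lceil2/\lambda\rceil$. A coarse block that uses every $g$th base point has $\mathcal C_\Bl\le\lambda/2+\iota_\Bl g^2/24+o(1)$. Therefore $\iota_\Bl\ge12\lambda/g^2-o(1)$. By uniform continuity, $|f_0'|$ is bounded away from zero on all fine blocks and their neighbors.

For a fine block put $y=\iota_\Bl(\nu/k)^3$ and $\rho=D/k$. A bin of $i$ cells uses $i-1$ deletions, and $i^3\ge i+6(i-1)$ for all integers $i\ge1$. The cubed bin lengths thus add up to at least $(k+6D)(\nu\ell/k)^3$, so that
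\[
\mathcal C_\Bl\ge\lambda+\{1-o(1)\}\iota_\Bl^{1/3}\Psi(y,\rho).
\]
Together with \eqref{eq:blockbound}, this gives $\Psi(y,\rho)\le\Psi(b,0)+o(1)$. For $y\le\kappa$ we have $\Psi(y,\rho)\ge(1-3\rho_0)\Psi(\kappa,0)$, so these values are excluded by \eqref{eq:rho0}. For $y>\kappa$ the last term in \eqref{eq:Psi} is nonnegative. It follows that
\begin{equation}\label{eq:yb}
y\to b\quad\text{and}\quad\rho\to0,
\end{equation}
uniformly over fine blocks. The charge of the block is then $\nu\{\lambda+b^{2/3}\iota_\Bl^{1/3}/12+o(1)\}$. By \eqref{eq:blockbound}, the block contributes at most $\{b^{2/3}\iota_\Bl^{1/3}/24+o(1)\}|\Bl|\ell^2$ to $K(\pa^+)$.

Summing over blocks gives $K(\pa^+)\le\{b^{2/3}J/24+2\lambda+o(1)\}\ell^2$. Lemma~\ref{lem:expand}$(b)$ applies to both $\pa^+$ and $\wpa$. By \eqref{eq:refine}, it gives the same bound for $K(\wpa)$, and then the stated bound on $d_H^2$.

\medskip\noindent\emph{Step 3: the modes.}
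There are three kinds of cut point in $\wpa$. A free cut point can be removed, which lowers the charge by one. Hence $G\ge\log n-C$. Its two bins have length at least $\ell$, so it is correct by Lemma~\ref{lem:scan}$(d)$.

Next let $z\in(0,1)$ be an endpoint of a fine block. On the two blocks that meet at $z$, the derivative $f_0'$ has constant sign and is bounded away from zero. Each of these blocks has an interior cut point, since otherwise $\mathcal C_\Bl$ would be of order $\nu^2$. The bins $A$ and $B$ at $z$ therefore lie in these blocks. They have length at least $c\ell$, by \eqref{eq:yb} and the mesh of the base grid. Thus $|\bar f(B)-\bar f(A)|\ge c\ell$. On the other hand, apply Lemma~\ref{lem:dev}$(c)$ at all block boundaries. It bounds $|\tilde f-\bar f|$ on all these bins by $O_P(\{\omega/(n\ell)\}^{1/2})=o_P(\ell)$. With probability tending to one, all such $z$ are correct.

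Finally, consider a cut point inside a fine block, between bins of $i$ and $j$ cells. By \eqref{eq:yb}, one more deletion is allowed, so $G\ge(\kappa/4)\log n-C$. Also
\[
T^2/2=\{1+o(1)\}\,n\iota_\Bl|A||B|(|A|+|B|)/8=\{b/8+o(1)\}\,ij(i+j)\log n .
\]
If the cut point is incorrect, then $|Z|=|T|+|\widehat T|$. Lemma~\ref{lem:scan}$(a)$ then shows that $|T|\le2(\log n)^{1/2}$, so $i$ and $j$ are bounded. By Lemma~\ref{lem:scan}$(c)$,
\[
Z^2/2\ge\big\{(b^{1/2}+\kappa^{1/2})^2/4-o(1)\big\}\log n .
\]
The limiting constant exceeds $\kappa$. Since cut points are at least $c\ell$ apart, Lemma~\ref{lem:scan}$(b)$ with $\tau=\kappa$ shows that only $o_P(n^\beta)$ of them are incorrect. Lemma~\ref{lem:modes} completes the proof.
\end{proof}

\subsection{The default prior}\label{app:default}
\begin{proof}[Proof of Theorem~\ref{thm:default}]
We again work on $\mathcal E_n$ and the events of Lemmas~\ref{lem:expand} and~\ref{lem:scan}. By \eqref{eq:stirling}, $\wpa$ maximizes $S^*(\pa)=\mathcal L(\pa)+\sum_jr(I_j)-\pi(\pa)$, where
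\begin{equation}\label{eq:pi}
\pi(\pa)=\frac12\sum_j\log\frac n{|I_j|}+\log\binom{k_n-1}{k-1}
\ge\frac k2\log(nk)+\log\binom{k_n-1}{k-1}
\end{equation}
by Jensen's inequality. For $\zeta>0$, take a partition on the grid whose bins have local length $\{1+o(1)\}\ell\{16/(\iota+\zeta)\}^{1/3}$. It has $\pi=\{4/3+o(1)\}k\log n$. Applying \eqref{eq:calculus} and Lemma~\ref{lem:expand}$(b)$ to it, and letting $\zeta\downarrow0$, we get
\begin{equation}\label{eq:compare}
S^*(\wpa)\ge-\{16^{2/3}J/8+o(1)\}\,n\ell^2 .
\end{equation}

We first bound $\widehat k$. A maximum likelihood histogram with $k$ bins is one of at most $\binom{k_n-1}{k-1}(2en/k)^k$ nonrandom densities. For each such density $g$, Markov's inequality gives $P\{\sum_i\log(g/f_0)(x_i)\ge t\}\le e^{-t}$. Hence, with probability tending to one, all partitions satisfy
\[
\mathcal L(\pa)\le\log\binom{k_n-1}{k-1}+k\log\frac{2en}k+2\log n .
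\]
By \eqref{eq:pi}, this implies $S^*(\pa)\le(k/2)\log(Cn/k^3)+2\log n$. Comparison with \eqref{eq:compare} gives $\widehat k\le n^{1/3}\log n$ for large $n$.

Removing a cut point of $\wpa$ lowers $\pi$ by
\[
\frac12\log\frac n\mu+\log\frac{k_n-\widehat k+1}{\widehat k-1}\ge\log\frac1\mu+\{2/3-o(1)\}\log n .
\]
By optimality, $G$ is at least this amount minus a constant. Lemma~\ref{lem:scan}$(d)$ shows that every cut point is correct and has $T^2\ge c\log n$. Since $f_0$ is Lipschitz, $T^2\le Cn\mu(|A|+|B|)^2$. So all adjacent bins satisfy $\mu(|A|+|B|)^2\ge c\ell^3$. This implies $\widehat k=O(1/\ell)$. It also implies that, for large $n$, a bin shorter than $\ell/\omega^3$ has a neighbor longer than $\omega\ell$. Thus $k'\le3/(\omega\ell)$, and Lemma~\ref{lem:expand}$(b)$ applies to $\wpa$.

For $k=O(1/\ell)$ we have $\pi(\pa)\ge(4/3)k\log n-o(n\ell^2)$. This is immediate if $k\le1/(\omega\ell)$. Otherwise $\log k=\{1/3+o(1)\}\log n$, and it follows from \eqref{eq:pi}. Now \eqref{eq:compare} yields
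\begin{equation}\label{eq:touch}
\ell^{-2}K(\wpa)+\tfrac43\,\ell\widehat k\le16^{2/3}J/8+o(1).
\end{equation}
In particular $K(\wpa)\to0$. For each $\zeta>0$, the lengths of the bins that meet $\{\iota\ge\zeta\}$ therefore tend to zero uniformly. Applying \eqref{eq:calculus} to these bins and letting $\zeta\downarrow0$ gives
\begin{equation}\label{eq:above}
\ell^{-2}K(\wpa)+\gamma\,\ell\widehat k\ge(12\gamma)^{2/3}J/8-o(1)\qquad\text{for every }\gamma>0 .
\end{equation}

Let $(\alpha_1,\alpha_2)$ be any limit point of $(\ell^{-2}K(\wpa),\ell\widehat k)$ along samples in our events. By \eqref{eq:touch} and \eqref{eq:above}, the line $\gamma\mapsto\alpha_1+\alpha_2\gamma$ lies above the curve $\gamma\mapsto(12\gamma)^{2/3}J/8$ and touches it at $\gamma=4/3$. It is thus the tangent there, so $\alpha_2=16^{-1/3}J$ and $\alpha_1=16^{2/3}J/24$. Lemma~\ref{lem:expand}$(b)$ gives the limit of the loss, and Lemma~\ref{lem:modes} gives the statement about modes.
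\end{proof}

\begin{thebibliography}{99}
\bibitem[Boysen et~al.(2009)]{boysen2009}
L.~Boysen, A.~Kempe, V.~Liebscher, A.~Munk and O.~Wittich (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. \emph{Annals of Statistics} 37, 157--183.

\bibitem[Davies et~al.(2009)]{davies2009}
P.~L. Davies, U.~Gather, D.~Nordman and H.~Weinert (2009). A comparison of automatic histogram constructions. \emph{ESAIM: Probability and Statistics} 13, 181--196.

\bibitem[Davies and Kovac(2004)]{davies2004}
P.~L. Davies and A.~Kovac (2004). Densities, spectral densities and modality. \emph{Annals of Statistics} 32, 1093--1136.

\bibitem[D\"umbgen and Spokoiny(2001)]{dumbgen2001}
L.~D\"umbgen and V.~G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.

\bibitem[D\"umbgen and Walther(2008)]{dumbgen2008}
L.~D\"umbgen and G.~Walther (2008). Multiscale inference about a density. \emph{Annals of Statistics} 36, 1758--1785.

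\bibitem[Hall and Hannan(1988)]{hall1988}
P.~Hall and E.~J. Hannan (1988). On stochastic complexity and nonparametric density estimation. \emph{Biometrika} 75, 705--714.

\bibitem[Kanazawa(1992)]{kanazawa1992}
Y.~Kanazawa (1992). An optimal variable cell histogram based on the sample spacings. \emph{Annals of Statistics} 20, 291--304.

\bibitem[Kogure(1987)]{kogure1987}
A.~Kogure (1987). Asymptotically optimal cells for a histogram. \emph{Annals of Statistics} 15, 1023--1030.

\bibitem[Li et~al.(2019)]{li2019}
H.~Li, Q.~Guo and A.~Munk (2019). Multiscale change-point segmentation: beyond step functions. \emph{Electronic Journal of Statistics} 13, 3254--3296.

\bibitem[Li et~al.(2020)]{li2020}
H.~Li, A.~Munk, H.~Sieling and G.~Walther (2020). The essential histogram. \emph{Biometrika} 107, 347--364.

\bibitem[Rozenholc et~al.(2010)]{rozenholc2010}
Y.~Rozenholc, T.~Mildenberger and U.~Gather (2010). Combining regular and irregular histograms by penalized likelihood. \emph{Computational Statistics and Data Analysis} 54, 3313--3323.

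\bibitem[Scott(1992)]{scott1992}
D.~W. Scott (1992). \emph{Multivariate Density Estimation}. Wiley.

\bibitem[Simensen et~al.(2025)]{simensen2025}
O.~H. Simensen, D.~Christensen and N.~L. Hjort (2025). Random irregular histograms. arXiv:2505.22034.

\bibitem[van~de Geer(2000)]{vandegeer2000}
S.~van~de Geer (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem[Verzelen et~al.(2023)]{verzelen2023}
N.~Verzelen, M.~Fromont, M.~Lerasle and P.~Reynaud-Bouret (2023). Optimal change-point detection and localization. \emph{Annals of Statistics} 51, 1586--1610.

\bibitem[Yang(2005)]{yang2005}
Y.~Yang (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika} 92, 937--950.

\bibitem[Yu and Speed(1992)]{yu1992}
B.~Yu and T.~P. Speed (1992). Data compression and histograms. \emph{Probability Theory and Related Fields} 92, 195--229.
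\end{thebibliography}

\end{document}
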